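# A discrete multivariate mean value theorem for functions with sign reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a discrete multivariate mean value theorem for functions whose components may change sign between neighbouring points of a box in $\mathbb Z^n$. Under the boundary condition of Talman and Yang (2009), a zero exists if, at every vertex of every cell, the inverse squared lengths of the shortest sign reversals through that vertex, one for each component, add up to less than $9/100$. The constant does not depend on $n$, and the exponent two is best possible. A second sufficient condition lets each component measure length in its own way. It rests on an approximate zero theorem: a function that satisfies the boundary condition and moves by at most one in Euclidean norm along each grid edge takes a value of maximum norm at most $\frac32(\ln 4n)^{3/2}$. Each condition generalizes the theorem of Talman and Yang. The proofs are not constructive. We give applications to complementarity and to markets with integer prices.

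*Keywords:* Discrete zero point; Mean value theorem; Sign reversal; Clifford algebra; Complementarity; Equilibrium

## 1. Introduction

The Poincaré–Miranda theorem gives a zero of a continuous function on a box when each component is nonpositive on the corresponding lower face and nonnegative on the upper face. In many models the variables are integers, and a different assumption must take the place of continuity. This paper studies how weak that assumption can be for the system

$$f(x)=0^n,\qquad x\in\mathbb Z^n,\quad l\le x\le u .$$

Iimura (2003) and Iimura et al. (2005) considered direction preserving functions, no component of which takes opposite signs on a unit cube. Yang (2008, 2009) and van der Laan et al. (2007) treated locally gross direction preserving functions. Talman and Yang (2009, Theorem 3.1) showed that it is enough that a positive maximum component never becomes negative within a simplex of some integral triangulation. Later work covers other domains and boundary conditions; see van der Laan et al. (2010, 2011) and Iimura et al. (2012). These results impose a sign condition throughout each cube or simplex, so that a zero of an interpolated function leads to a zero at a vertex.

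Approximate solutions are often found by rounding. Azrieli and Shmaya (2013) round a mixed equilibrium at random to obtain a pure approximate equilibrium. For a function of $n$ variables with bounded increments, random rounding can leave an error of order $\sqrt n$. For an *affine* function whose increments have Euclidean norm at most one, a real zero can be rounded with bounded error in every component. This follows, by the argument of Lovász et al. (1986), from the Komlós conjecture, proved by Guo et al. (2026); see also Karingula and Lovett (2026). These arguments rely on linearity.

Our objective is an exact existence theorem that tolerates sign reversals. We introduce two classes of functions, each containing the class of Talman and Yang. In the first, reversals may be short, provided that few components have short reversals near the same point. This condition is local and independent of the dimension, and it is sharp up to the value of the constant. In the second, all components may reverse in one cell, provided that the reversals are long in suitable weighted lengths. For this class we prove a Komlós-type bound of order $(\ln n)^{3/2}$ for arbitrary nonlinear functions that satisfy the boundary condition and have increments of Euclidean norm at most one.

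When signs reverse, an interpolated zero need not lie in a simplex that has a zero at a vertex. We therefore replace path following by a family of matrices indexed by a sphere. The matrices are versions for boxes of the signed adjacency matrix of Huang (2019), and the topological obstruction is the Bott element of Atiyah et al. (1964). The idea of adding a Clifford-valued potential and estimating commutators comes from the proof of Gromov's cube inequality by Wang et al. (2021). Lemma 3.5 below is a discrete, pointwise analogue of that inequality.

Section 2 defines the two classes. Section 3 proves the mean value theorem and shows that the exponent is sharp. Section 4 gives two applications, and Section 5 lists open questions.

## 2. Basic concepts

Let $N=\{1,\dots,n\}$ and let $e(j)$ be the $j$th unit vector. Fix $l,u\in\mathbb Z^n$ with $l_j<u_j$ for all $j$, and put $X=\{x\in\mathbb Z^n\mid l\le x\le u\}$. Points $x,y$ are *grid neighbours* if $\|x-y\|_1=1$ and *cell-connected* if $\|x-y\|_\infty\le1$. A function $f:X\to\mathbb R^n$ satisfies the *boundary condition* if, for all $x\in X$ and $j\in N$,

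$$x_j=l_j\ \Rightarrow\ f_j(x)\le0,\qquad\qquad x_j=u_j\ \Rightarrow\ f_j(x)\ge0 .$$

A triangulation is *integral* if the vertices of each simplex are integral and pairwise cell-connected. Each coordinate then takes at most two consecutive values on these vertices. So if a vertex $x$ has positive barycentric coordinate at a point $p$, then

$$|x_j-p_j|<1\quad\text{for all } j. \tag{2.1}$$

In particular, an integral triangulation of $\mathbb R^n$ or $\mathbb R^n_+$ restricts to one of any integral box in that set.

A *product subdivision* consists of a partition of $N$ into blocks $N_1,\dots,N_m$ and, for each block, an integral triangulation $\mathscr T_b$ of $\prod_{j\in N_b}[l_j,u_j]$. A *cell* is a set $C=C_1\times\dots\times C_m\subseteq X$, where $C_b$ is the vertex set of a face of a simplex of $\mathscr T_b$. For $x,y$ in a common cell, $d(x,y)$ is the number of blocks in which they differ, and $\{x,y\}$ is an *edge* if $d(x,y)=1$. With one block we have an ordinary integral triangulation. With $n$ blocks we have the *cubical* subdivision, whose edges are the pairs of grid neighbours.

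For $f:X\to\mathbb R^n$ and $j\in N$, let

$$P_j=\{x\mid f_j(x)=\max_h f_h(x)>0\},\qquad Q_j=\{x\mid f(x)\le0^n,\ f_j(x)=\min_h f_h(x)<0\}.$$

Every point that is not a zero of $f$ lies in one of these sets. A *$j$-reversal* in a cell $C$ is a pair $y\in P_j\cap C$, $z\in Q_j\cap C$. For $x\in C$ put

$$r_j(x,C)=\min\{d(y,x)+d(x,z)\mid (y,z)\text{ is a $j$-reversal in }C\}.$$

If there is no $j$-reversal in $C$, we set $r_j(x,C)=\infty$ and $r_j(x,C)^{-2}=0$.

**Definition 2.1.** A function $f:X\to\mathbb R^n$ has *sparse reversals* if there is a product subdivision such that, for every cell $C$ and every $x\in C$,

$$\sum_{j\in N}\frac1{r_j(x,C)^2}<\frac9{100}. \tag{2.2}$$

**Definition 2.2.** A function $f:X\to\mathbb R^n$ has *long reversals* if there are a product subdivision and, for each edge $e$, a vector $a(e)\in\mathbb R^n_+$ with $\|a(e)\|_2\le1$, such that the following holds for every $j$. Every path of edges that lies in one cell and joins the two points of a $j$-reversal satisfies

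$$\sum_{e\text{ on the path}}a_j(e)>3(\ln4n)^{3/2}.$$

Talman and Yang call $f$ *simplicially positive maximum component sign preserving* if, for some integral triangulation, $y\in P_j$ implies $f_j(z)\ge0$ whenever $y$ and $z$ are vertices of one simplex. Such a function has no reversals in that triangulation, so it satisfies both definitions.

For the cubical subdivision the two definitions allow different behaviour. Under Definition 2.1, each of the $n$ components may have reversals of length four, as long as different components reverse in different cells. The definition also holds if, at every vertex of every cell, the $k$th smallest of the numbers $r_j(x,C)$ is at least $7k^{2/3}$ for all $k$. To illustrate Definition 2.2, suppose that at most $t$ components change along any edge, where the set of changing components may depend on the edge. Taking $a_j(e)=t^{-1/2}$ when $f_j$ changes along $e$, and zero otherwise, it suffices that $f_j$ changes more than $3\sqrt t(\ln4n)^{3/2}$ times along every path in a cell that joins a $j$-reversal.

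Two other known classes are defined through cell-connected points. A function is *locally gross direction preserving* if $f(x)\cdot f(y)\ge0$ for all cell-connected $x,y$. It is *interior zero point excludable* if $0^n$ is a convex combination of its values at cell-connected points only when one of these values is $0^n$.

**Example 1.** On $X=\{-2,\dots,2\}^2$ let $f(0,0)=(1,-1)$, $f(1,0)=(-1,1)$, and $f(x)=0^2$ elsewhere. The sets $Q_j$ are empty, so both definitions hold. By (2.1), the segment from $(0,0)$ to $(1,0)$ belongs to every integral triangulation. Hence $f$ is not in the class of Talman and Yang. It is in neither of the other two classes.

**Example 2.** Let $l=(-3,0,0,0)$, $u=(4,1,1,1)$ and $f_2=f_3=f_4=0$. Let $f_1(x)$ equal $-1$ if $\sum_hx_h\le0$, equal $1$ if $\sum_hx_h\ge4$, and equal $0$ otherwise. In the cubical subdivision, $(1,1,1,1)$ and $(0,0,0,0)$ form a reversal, so $f$ is neither locally gross direction preserving nor interior zero point excludable. It has sparse reversals, since the sum in (2.2) is at most $1/16$.

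Example 1 uses only the requirement $f(x)\le0^n$ in $Q_j$. That relaxation alone can be handled by labeling theorems of the kind in Freund (1984) and van der Laan et al. (2010). The main new feature is that actual reversals are allowed, as in Example 2.

## 3. A discrete multivariate mean value theorem

This section proves the following theorem.

**Theorem 3.1.** *Let $f:X\to\mathbb R^n$ satisfy the boundary condition. If $f$ has sparse reversals or long reversals, then $f(x^*)=0^n$ for some $x^*\in X$.*

The case of long reversals depends on an approximate version, which needs no sign condition away from the boundary.

**Theorem 3.2.** *Let $g:X\to\mathbb R^n$ satisfy the boundary condition, and let $\|g(x)-g(y)\|_2\le1$ for all grid neighbours $x,y\in X$. Then some $x^*\in X$ satisfies*

$$\|g(x^*)\|_\infty\le\tfrac32(\ln4n)^{3/2}.$$

We first construct the matrices used in both proofs. Let $M$ be a positive integer and $B=\{0,1,\dots,2M\}^n$. Fix an odd integer $\nu\ge\max\{n,3\}$. Take pairwise anticommuting Hermitian matrices $\Gamma_1,\dots,\Gamma_\nu$ of order $\kappa=2^{(\nu-1)/2}$ such that $\Gamma_j^2=I$ and $\Gamma_1\cdots\Gamma_\nu$ is a nonzero multiple of $I$. The usual tensor products of Pauli matrices have these properties. Write $\Gamma(w)=\sum_jw_j\Gamma_j$ for $w\in\mathbb R^\nu$.

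Let $\mathcal H$ be the space of functions $\psi:B\to\mathbb C^\kappa$, with $\|\psi\|^2=\sum_x|\psi(x)|^2$. A scalar function on $B$ acts on $\mathcal H$ by multiplication. We write $[Y,Z]=YZ-ZY$.

There are two natural matchings of $\{0,\dots,2M\}$. Matching $+$ consists of $\{0,1\},\{2,3\},\dots$ and leaves $2M$ unmatched. Matching $-$ consists of $\{1,2\},\{3,4\},\dots$ and leaves $0$ unmatched. For $j\le n$, let $E_j^+$ and $E_j^-$ be the indicator functions of the faces $x_j=2M$ and $x_j=0$, and define

$$(T_j^\pm\psi)(x)=(-1)^{x_1+\dots+x_{j-1}}\psi(x').$$

Here $x'$ is obtained from $x$ by replacing $x_j$ with its partner in matching $\pm$, and the value is zero if $x_j$ is unmatched. For $n<j\le\nu$ put $T_j^\pm=0$ and $E_j^\pm=I$. For all $j\le\nu$ put

$$(G_j\psi)(x)=(-1)^{x_1+\dots+x_n}\Gamma_j\psi(x).$$

All these operators are Hermitian, and the definitions give the following relations.

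- The $G_j$ anticommute with each other, commute with scalar functions, and satisfy $G_j^2=I$.
- $(T_j^\pm)^2=I-E_j^\pm$ and $T_j^\pm E_j^\pm=0$, and $T_j^\pm$ anticommutes with every $G_k$.
- For $k\ne j$, $T_j^\pm$ anticommutes with $T_k^+$ and $T_k^-$, and commutes with $E_k^+$ and $E_k^-$.

Hence the operators $D_j^\pm=T_j^\pm\pm E_j^\pm G_j$ have square $I$, and any two of them with different subscripts anticommute. Let $S$ be the unit sphere of $\mathbb R^\nu$. For $w\in S$ let $s_j$ be the sign of $w_j$, chosen arbitrarily if $w_j=0$, and put

$$T(w)=\sum_{j\le n}|w_j|T_j^{s_j},\qquad D(w)=\sum_{j\le\nu}|w_j|D_j^{s_j}=T(w)+\sum_{j\le\nu}w_jE_j^{s_j}G_j .$$

Both depend continuously on $w$. Moreover $D(w)^2=I$ and $T(w)^2=\sum_{j\le n}w_j^2(I-E_j^{s_j})$, so $\|T(w)\|\le1$.

By a *deformation* we mean a homotopy of continuous maps from $S$ to the invertible Hermitian operators on $\mathcal H$.

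**Lemma 3.3.** *The map $w\mapsto D(w)$ cannot be deformed into a constant map.*

**Proof.** For $j\le n$ let $R_j$ be the operator induced by the reflection $x_j\mapsto2M-x_j$, and let $R_j=I$ for $j>n$. The reflection preserves parity and interchanges the two matchings. So $R_j$ commutes with $D_k^\pm$ and $R_k$ for $k\ne j$, and

$$R_jD_j^-R_j=T_j^+-E_j^+G_j .$$

Conjugate each $D_j^-$ by the unitary operator $(\cos\theta)I+i(\sin\theta)R_j$, with $0\le\theta\le\pi/2$, and leave each $D_j^+$ unchanged. The squares and the anticommutation relations for different subscripts are preserved. This deforms $D$ into

$$D'(w)=\sum_{j\le\nu}\bigl(|w_j|T_j^++w_jE_j^+G_j\bigr),\qquad D'(w)^2=I .$$

Let $\mathcal H_0$ consist of the functions supported at the corner $(2M,\dots,2M)$, and let $K=\sum_jT_j^+$. Both $D'(w)$ and $K$ preserve $\mathcal H_0$ and $\mathcal H_0^\perp$, and $D'(w)=\Gamma(w)$ on $\mathcal H_0$. On $\mathcal H_0^\perp$ we have

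$$K^2=\sum_j(I-E_j^+)\ge I,\qquad D'(w)K+KD'(w)=2\sum_j|w_j|(I-E_j^+)\ge0 .$$

Thus $(1-t)D'(w)+tK$ has a positive definite square on $\mathcal H_0^\perp$ for $0\le t\le1$. It follows that $D$ can be deformed into $\Gamma(w)\oplus K$.

Suppose that this last map can be deformed into a constant. Then it extends to the unit ball with invertible Hermitian values, and by approximation the extension may be taken smooth. Replace every eigenvalue by its sign. This gives a smooth map $F$ on the ball with $F^2=I$. Since $F$ anticommutes with $dF$ and $\nu$ is odd,

$$\operatorname{tr}(dF)^\nu=\operatorname{tr}\bigl(F(dF)^\nu F\bigr)=-\operatorname{tr}(dF)^\nu .$$

So this form vanishes, and Stokes' theorem gives $\int_S\operatorname{tr}\bigl(F(dF)^{\nu-1}\bigr)=0$. On $S$, however, $F$ is the direct sum of $\Gamma(w)$ and a constant. The integrand is therefore $(\nu-1)!\operatorname{tr}(\Gamma_1\cdots\Gamma_\nu)$ times the volume form of $S$, and its integral is not zero. $\square$

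**Lemma 3.4.** *Let $h^t:B\to\mathbb R^n$, $0\le t\le t_1$, depend continuously on $t$ and satisfy the boundary condition on $B$. Suppose that $h^0=0$ and that $\|h^{t_1}(x)\|_2>1$ for all $x\in B$. Then there are $t\in(0,t_1]$, $w\in S$ and a unit vector $\psi\in\mathcal H$ such that, with $h=h^t$ and $T=T(w)$,*

$$\sum_{j\in N}\|h_j\psi\|^2=1,\qquad\sum_{j\in N}\bigl|\langle\psi,[T,h_j]G_j\psi\rangle\bigr|\ge2. \tag{3.1}$$

**Proof.** Put $V^t=\sum_{j\in N}h_j^tG_j$. Then $(V^t)^2=\sum_j(h_j^t)^2$. In particular $\|V^{t_1}\psi\|>\|\psi\|$ for $\psi\ne0$, so $cD(w)+V^{t_1}$ is invertible for $0\le c\le1$. If $D(w)+V^t$ were always invertible, we could deform $D$ into $D+V^{t_1}$ and then into the constant $V^{t_1}$. Lemma 3.3 excludes this.

Hence $D(w)\psi=-V^t\psi$ for some $w$, $t$ and unit vector $\psi$. Write $D=D(w)$ and $V=V^t$. As $D$ is unitary, $\|V\psi\|=1$. This is the first part of (3.1), and it shows that $t>0$. The relations above give

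$$DV+VD=\sum_{j\in N}[T,h_j]G_j+2\sum_{j\in N}w_jE_j^{s_j}h_j .$$

The last sum is a nonnegative function by the boundary condition. Since $\langle\psi,(DV+VD)\psi\rangle=-2$, the second part of (3.1) follows. $\square$

We apply Lemma 3.4 twice. The first application concerns coverings of $B$.

**Lemma 3.5.** *For each $j\in N$ let $A_j^+$ and $A_j^-$ be disjoint subsets of $B$ containing the faces $x_j=2M$ and $x_j=0$, respectively. Let $d_j^\pm(x)$ be the $\ell_1$-distance from $x$ to $A_j^\pm$. If the $2n$ sets cover $B$, then*

$$\sigma:=\max_{x\in B}\sum_{j\in N}\frac1{(d_j^+(x)+d_j^-(x))^2}\ge\frac9{100}.$$

**Proof.** For $0\le t\le2$ put

$$p_j=\frac t{1+td_j^+},\qquad q_j=\frac t{1+td_j^-},\qquad h_j^t=\frac43(p_j-q_j).$$

Then $h_j^t\ge0$ on $A_j^+$ and $h_j^t\le0$ on $A_j^-$. For $t=2$ we have $|h_j^t|>1$ on both sets. So Lemma 3.4 provides $t>0$, $T$ and $\psi$ satisfying (3.1).

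Let $\phi$ be an integer-valued function that changes by at most one between grid neighbours, and let $U$ be multiplication by $i^\phi$. Since $T$ only links grid neighbours, comparing entries gives $[T,\phi]=(U^*TU-UTU^*)/(2i)$. Hence $\|[T,\phi]\|\le1$. Because $1/p_j=1/t+d_j^+$, we have $[T,p_j]=-p_j[T,d_j^+]p_j$, and so

$$|\langle\psi,[T,p_j]G_j\psi\rangle|\le\|p_j\psi\|^2 .$$

The same holds for $q_j$. Therefore (3.1) yields

$$\sum_j\|(p_j-q_j)\psi\|^2=\frac9{16},\qquad 2\le\frac43\sum_j\langle\psi,(p_j^2+q_j^2)\psi\rangle .$$

Put $k_j=p_jq_j/(p_j+q_j)$, so that $k_j\le1/(d_j^++d_j^-)$. Expanding the square gives

$$4(p_j-q_j)^2+25k_j^2-3(p_j^2+q_j^2)=(p_j+q_j-5k_j)^2\ge0 .$$

Consequently $2\le\frac49\bigl(4\cdot\frac9{16}+25\sigma\bigr)=1+\frac{100}9\sigma$. $\square$

For Theorem 3.2, bounding the commutators one at a time would lose a factor $\sqrt n$. The next lemma bounds them jointly. Put

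$$\Lambda=\sqrt{\ln4n}>1,\qquad\beta=\frac1{3\Lambda}.$$

**Lemma 3.6.** *Let $g:B\to\mathbb R^n$ satisfy $\|g(x)-g(y)\|_2\le1$ for all grid neighbours. Then, for every $T=T(w)$ and every unit vector $\psi$,*

$$\sum_{j\in N}\bigl\|(e^{-\beta g_j}Te^{\beta g_j}-T)\psi\bigr\|^2\le1 .$$

**Proof.** For $\zeta\in\mathbb C^n$ write $\zeta\cdot g=\sum_j\zeta_jg_j$, and define the entire function

$$\Phi(\zeta)=e^{-\zeta\cdot g}\,T\,e^{\zeta\cdot g}\psi .$$

Let $\omega=\xi+i\eta$ be a random vector whose coordinates are independent and uniform on the unit circle. We have $\mathbb E\,e^{a\xi_j}=\sum_{k\ge0}(a^2/4)^k/(k!)^2\le e^{a^2/4}$ for real $a$. Hence

$$\mathbb E\,e^{2s\,\xi\cdot v}\le e^{s^2}\qquad\text{for } s\in\mathbb R,\ v\in\mathbb R^n,\ \|v\|_2\le1. \tag{3.2}$$

For $z\in\mathbb C$ put

$$\mu(z)=\bigl(\mathbb E\,\|\Phi(z\xi+i\eta/\Lambda)\|^2\bigr)^{1/2}.$$

This is the norm of an entire function of $z$ with values in the Hilbert space of square integrable $\mathcal H$-valued random variables. If $\operatorname{Re}z=0$, both exponentials in $\Phi$ are unitary, so $\mu(z)\le1$.

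Now let $\operatorname{Re}z=s$ and $\zeta=z\xi+i\eta/\Lambda$. The value of $e^{-\zeta\cdot g}T_k^\pm e^{\zeta\cdot g}\psi$ at $x$ is either zero or, up to sign, $e^{\zeta\cdot(g(x')-g(x))}\psi(x')$, where $x'$ is the partner of $x$. By (3.2), the expected squared norm of this vector is at most $e^{s^2}$. Since $\sum_{k\le n}|w_k|\le\sqrt n$, the triangle inequality gives

$$\mu(z)\le\sqrt n\,e^{s^2/2}.$$

Thus $\mu$ is bounded on the strip $0\le\operatorname{Re}z\le\Lambda$ and is at most $e^{\Lambda^2}$ on its right edge. Hadamard's three lines theorem gives

$$\mu(1/\Lambda)\le\bigl(e^{\Lambda^2}\bigr)^{1/\Lambda^2}=e .$$

Expand $\Phi(\zeta/\Lambda)=\sum_\alpha c_\alpha\zeta^\alpha$ over $\alpha\in\mathbb Z^n_+$. By Parseval's identity,

$$\sum_\alpha\|c_\alpha\|^2=\mathbb E\,\|\Phi(\omega/\Lambda)\|^2=\mu(1/\Lambda)^2\le e^2<8 .$$

The $j$th vector in the statement is $\Phi(\beta e(j))-\Phi(0)=\sum_{k\ge1}3^{-k}c_{ke(j)}$. By the Cauchy–Schwarz inequality, its squared norm is at most $\frac18\sum_{k\ge1}\|c_{ke(j)}\|^2$. Summing over $j$ completes the proof. $\square$

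**Proof of Theorem 3.2.** Translate so that $l=0^n$, and choose $M$ with $2M\ge\max_ju_j$. Extend $g$ to $B$ by $g(x)=g(\min\{x,u\})$, with the minimum taken coordinatewise. The hypotheses and the set of values are unchanged. We may assume that $g$ has no zero.

Lemma 3.4 then applies to $h_j^t=t\sinh(\beta g_j)$ with $t_1$ large. For the resulting $t$, $T$ and $\psi$ put $\rho=1/t$. Then (3.1) reads

$$\rho^2=\sum_j\|\sinh(\beta g_j)\psi\|^2,\qquad2\rho\le\sum_j\bigl|\langle\psi,[T,\sinh(\beta g_j)]G_j\psi\rangle\bigr| .$$

For $v=\pm\beta g_j$ we have $[T,e^v]G_j=-G_je^v(e^{-v}Te^v-T)$, and hence

$$|\langle\psi,[T,e^v]G_j\psi\rangle|\le\|e^v\psi\|\,\|(e^{-v}Te^v-T)\psi\| .$$

Sum over $j$ and both signs. Apply the Cauchy–Schwarz inequality, Lemma 3.6 for $g$ and $-g$, and the identity $e^{2v}+e^{-2v}=2+4\sinh^2v$. This gives

$$2\rho\le\tfrac12\sqrt{2n+4\rho^2}\cdot\sqrt2=\sqrt{n+2\rho^2},$$

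so $\rho^2\le n/2$. Now $\rho^2$ is the average of $\sum_j\sinh^2(\beta g_j(x))$ with weights $|\psi(x)|^2$. At some point $x^*$ this sum is therefore at most $n/2$, and then $\sum_je^{2\beta|g_j(x^*)|}\le4n$. It follows that $\|g(x^*)\|_\infty\le(\ln4n)/(2\beta)=\frac32\Lambda^3$. $\square$

To prove the main theorem, we transfer $f$ from its product subdivision to a fine grid.

**Proof of Theorem 3.1.** Fix the product subdivision given by the hypothesis, and suppose that $f$ has no zero. Let $R$ be a positive integer, to be specified below, and take $M$ with $2M>R$.

For $v\in B$ define $p(v)$ by $p_j(v)=l_j+(u_j-l_j)v_j/(2M)$. Let $C_b(v)$ be the set of vertices of $\mathscr T_b$ with positive barycentric coordinate at the $b$th block of $p(v)$. Let $\pi_b(v)$ be the vertex with the largest such coordinate, with ties broken lexicographically. Then $C(v)=\prod_bC_b(v)$ is a cell containing $\pi(v)=(\pi_b(v))_b$. The points $\pi(v)$ and $\pi(v')$ differ in at most $\|v-v'\|_1$ blocks.

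The barycentric coordinate of $\pi_b(v')$ at $p(v')$ is at least $1/(n+1)$. The finitely many barycentric coordinate functions are uniformly continuous. So we can choose $M$ so large that

$$\|v-v'\|_1\le R\quad\Longrightarrow\quad\pi(v')\in C(v). \tag{3.3}$$

Define

$$A_j^+=\pi^{-1}(P_j)\cup\{v\mid v_j=2M\},\qquad A_j^-=\pi^{-1}(Q_j)\cup\{v\mid v_j=0\}.$$

These sets cover $B$, because $f$ has no zero. We claim that

$$y\in A_j^+,\ z\in A_j^-,\ \|y-z\|_1\le R\quad\Longrightarrow\quad\pi(y)\in P_j,\ \pi(z)\in Q_j. \tag{3.4}$$

Indeed, if $y_j=2M$, then $z_j\ne0$, and (2.1) and (3.3) show that the $j$th coordinate of $\pi(z)$ is $u_j$. The boundary condition gives $\pi(z)\notin Q_j$, contrary to $z\in A_j^-$. The case $z_j=0$ is excluded in the same way. This proves (3.4). In particular, $A_j^+$ and $A_j^-$ are disjoint.

Suppose first that $f$ has sparse reversals. Let $\sigma_0<9/100$ be the largest of the finitely many sums in (2.2), and choose $R$ with $\sigma_0+n/R^2<9/100$. Consider $v\in B$ and $j$ with $d_j^+(v)+d_j^-(v)\le R$. Take points $y\in A_j^+$ and $z\in A_j^-$ nearest to $v$. By (3.3) and (3.4), $(\pi(y),\pi(z))$ is a $j$-reversal in $C(v)$, and so

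$$r_j(\pi(v),C(v))\le d_j^+(v)+d_j^-(v).$$

Every other index contributes less than $R^{-2}$ to the sum in Lemma 3.5. That sum is thus at most $\sigma_0+n/R^2<9/100$ at every $v$, contradicting the lemma.

Suppose next that $f$ has long reversals. There are finitely many simple paths, so the sums in Definition 2.2 have a common lower bound $L>3\Lambda^3$. Choose $\varepsilon>0$ with $L>3\Lambda^3(1+\varepsilon\sqrt n)$, and then choose $R\ge L/\varepsilon$.

For grid neighbours $v,v'\in B$, the points $\pi(v)$ and $\pi(v')$ either coincide or form an edge $e$. Give $\{v,v'\}$ the $j$-length $\varepsilon$ in the first case and $\varepsilon+a_j(e)$ in the second. Every grid path from $y\in A_j^+$ to $z\in A_j^-$ then has $j$-length at least $L$. For a path with more than $R$ steps this follows from $\varepsilon R\ge L$. Any other path is mapped by $\pi$ to a walk in $C(y)$ joining a $j$-reversal, by (3.3) and (3.4).

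Let $\delta_j$ be the shortest path distance for the $j$-lengths, and put

$$g_j(v)=\frac{\delta_j(v,A_j^-)-\delta_j(v,A_j^+)}{2(1+\varepsilon\sqrt n)}.$$

The function $g$ satisfies the boundary condition on $B$. The $n$ lengths of a grid edge form a vector of Euclidean norm at most $1+\varepsilon\sqrt n$, so $\|g(v)-g(v')\|_2\le1$ for grid neighbours. Since the sets $A_j^\pm$ cover $B$,

$$\|g(v)\|_\infty\ge\frac L{2(1+\varepsilon\sqrt n)}>\frac32\Lambda^3\qquad\text{for all }v\in B .$$

This contradicts Theorem 3.2. $\square$

We now show that (2.2) has the right form. The construction adapts the standard Hadamard matrix lower bound for discrepancy (see Spencer, 1985). Azrieli and Shmaya (2013) use a related construction for games.

**Proposition 3.7.** *Let $n$ be a power of four. There are a box $X$ and a function $f:X\to\mathbb R^n$ that satisfies the boundary condition, has no zero, and has $r_j(x,C)\ge\sqrt n$ for all $j$, $x$ and $C$ in the cubical subdivision. Hence Theorem 3.1 fails if $9/100$ is replaced by a number larger than one. It also fails, with any positive constant independent of $n$, if the exponent two in (2.2) is increased.*

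**Proof.** Let $H$ be a Hadamard matrix of order $n$. After changing the sign of a row if necessary, $\det H>0$. So there is a Lipschitz path $A(t)$, $t\ge0$, of invertible real matrices with $A(t)=H$ for $t\le1$ and $A(t)=I$ for $t\ge2$. For a positive integer $R$ put $g(y)=A(\|y\|_\infty/R)y$. By scaling, there are constants $c_1,c_2>0$ independent of $R$ such that

$$\|g(y)\|_\infty\ge c_1\|y\|_\infty,\qquad\|g(y)-g(y')\|_\infty\le c_2\|y-y'\|_\infty .$$

Choose $R\ge c_2/c_1$ and $X=\{-2R,\dots,2R+1\}^n$. For $x\in X$ put $y=x-(\frac12,\dots,\frac12)$. Let $f(x)=\operatorname{sgn}(g_j(y))\,e(j)$, where $j$ is the first index that maximizes $|g_j(y)|$. Then $f$ has no zero. On the boundary of $X$ we have $g(y)=y$, so the boundary condition holds.

Let $(x,x')$ be a $j$-reversal, with corresponding points $y,y'$. Then

$$\|g(y)\|_\infty+\|g(y')\|_\infty=g_j(y)-g_j(y')\le c_2 .$$

Hence $\|y\|_\infty,\|y'\|_\infty\le R$, so $g(y)=Hy$ and $g(y')=Hy'$. We have $\|Hy\|_\infty\ge\|y\|_2\ge\sqrt n/2$, and likewise for $y'$. Therefore

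$$\sqrt n\le(H(x-x'))_j\le\|x-x'\|_1 .$$

This gives $r_j\ge\sqrt n$. The remaining assertions follow from $\sum_jr_j^{-\gamma}\le n^{1-\gamma/2}$ for $\gamma\ge2$. $\square$

If $f$ maps $X$ into its convex hull $Co(X)$, then $x-f(x)$ satisfies the boundary condition. Theorem 3.1 therefore has the following fixed point form.

**Theorem 3.8.** *Let $f:X\to Co(X)$. If $x\mapsto x-f(x)$ has sparse reversals or long reversals, then $f$ has a fixed point.*

## 4. Applications

We begin with the discrete complementarity problem. For $f:\mathbb Z^n_+\to\mathbb R^n$, it asks for $x^*\in\mathbb Z^n_+$ with $f(x^*)\ge0^n$ and $x^*\cdot f(x^*)=0$. Define

$$\tilde f_j(x)=\begin{cases}f_j(x)&\text{if }x_j>0,\\ \min\{f_j(x),0\}&\text{if }x_j=0.\end{cases}$$

**Theorem 4.1.** *Let $u$ be a positive integral vector and $X=\{x\in\mathbb Z^n_+\mid x\le u\}$. Suppose that $x\in X$ and $x_j=u_j$ imply $f_j(x)\ge0$. If $\tilde f$ has sparse reversals or long reversals on $X$, then the discrete complementarity problem has a solution in $X$.*

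**Proof.** The function $\tilde f$ satisfies the boundary condition, so it has a zero $x^*$ by Theorem 3.1. Then $f_j(x^*)=0$ when $x_j^*>0$, and $f_j(x^*)\ge0$ when $x_j^*=0$. $\square$

A $j$-reversal $(y,z)$ of $\tilde f$ has $y_j>0$ and

$$f_j(y)=\max\{f_h(y)\mid y_h>0\}>0>f_j(z).$$

Theorem 4.2 of Talman and Yang (2009) excludes such pairs within a simplex, so it is a special case. Its further assumption, that $x_k=0$ implies $f_k(x)f_k(y)\ge0$ for vertices $x,y$ of one simplex, is not needed.

We turn to an exchange economy with money and $n$ indivisible goods. Prices lie in $X=\{0,\dots,\bar p\}^n$ for a positive integer $\bar p$, and $z:X\to\mathbb Z^n$ is the aggregate excess demand.

**Assumption 4.2.** For every $p\in X$ and every good $j$, $p_j=0$ implies $z_j(p)\ge0$, and $p_j=\bar p$ implies $z_j(p)\le0$.

A $j$-reversal of $-z$ consists of two nearby price vectors. At the first, good $j$ has the largest excess supply. At the second, no good is in excess supply and good $j$ has the largest excess demand.

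**Theorem 4.3.** *Suppose that Assumption 4.2 holds.*

*(i) If $-z$ has sparse reversals or long reversals, then $z(p^*)=0^n$ for some $p^*\in X$.*

*(ii) Suppose that changing one price by one unit always changes $z$ by at most $\Delta>0$ in Euclidean norm. Then some $p^*\in X$ satisfies $|z_j(p^*)|\le\frac32\Delta(\ln4n)^{3/2}$ for every good $j$.*

**Proof.** Apply Theorem 3.1 to $-z$ and Theorem 3.2 to $-z/\Delta$. $\square$

Part (ii) makes no assumption about substitutes or complements. The markets affected by a given price may also change from one price vector to another.

## 5. Concluding remarks

Under the boundary condition of Talman and Yang, a discrete zero point exists even when components reverse sign within a cell, provided that the reversals are sparse or long in the sense of Section 2. Three questions remain open. First, the best constant in (2.2) lies between $9/100$ and $1$, and we have not determined it. Second, we do not know whether the bound in Theorem 3.2 must grow with $n$. A constant bound would extend the Komlós theorem to nonlinear functions. Third, unlike the proof of Talman and Yang, ours gives no procedure for finding the zero other than searching the box. A path following method for either class would be of interest.

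## References

Atiyah, M.F., Bott, R., Shapiro, A., 1964. Clifford modules. Topology 3 (Suppl. 1), 3–38.

Azrieli, Y., Shmaya, E., 2013. Lipschitz games. Mathematics of Operations Research 38, 350–357.

Freund, R.M., 1984. Variable dimension complexes Part II: A unified approach to some combinatorial lemmas in topology. Mathematics of Operations Research 9, 498–509.

Guo, S., Fang, E.X., Lu, J., 2026. Vector balancing via directional total variation. arXiv:2609.11189.

Huang, H., 2019. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. Annals of Mathematics 190, 949–955.

Iimura, T., 2003. A discrete fixed point theorem and its applications. Journal of Mathematical Economics 39, 725–742.

Iimura, T., Murota, K., Tamura, A., 2005. Discrete fixed point theorem reconsidered. Journal of Mathematical Economics 41, 1030–1036.

Iimura, T., Murota, K., Tamura, A., 2012. Sperner's lemma and zero point theorems on a discrete simplex and a discrete simplotope. Discrete Applied Mathematics 160, 588–592.

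Karingula, S.R., Lovett, S., 2026. An elementary proof of the Komlós conjecture. arXiv:2609.20979.

van der Laan, G., Talman, A.J.J., Yang, Z., 2007. A vector labeling method for solving discrete zero point and complementarity problems. SIAM Journal on Optimization 18, 290–308.

van der Laan, G., Talman, A.J.J., Yang, Z., 2010. Combinatorial integer labeling theorems on finite sets with applications. Journal of Optimization Theory and Applications 144, 391–407.

van der Laan, G., Talman, A.J.J., Yang, Z., 2011. Solving discrete systems of nonlinear equations. European Journal of Operational Research 214, 493–500.

Lovász, L., Spencer, J., Vesztergombi, K., 1986. Discrepancy of set-systems and matrices. European Journal of Combinatorics 7, 151–160.

Spencer, J., 1985. Six standard deviations suffice. Transactions of the American Mathematical Society 289, 679–706.

Talman, A.J.J., Yang, Z., 2009. A discrete multivariate mean value theorem with applications. European Journal of Operational Research 192, 374–381.

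Wang, J., Xie, Z., Yu, G., 2021. A proof of Gromov's cube inequality on scalar curvature. arXiv:2105.12054.

Yang, Z., 2008. On the solutions of discrete nonlinear complementarity and related problems. Mathematics of Operations Research 33, 976–990.

Yang, Z., 2009. Discrete fixed point analysis and its applications. Journal of Fixed Point Theory and Applications 6, 351–371.
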